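\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A stretched exponential stability estimate for the Helmholtz equation in arbitrary polygons with lossless areas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Helmholtz equation with Dirichlet boundary conditions in a plane polygon, when losses are only guaranteed on an arbitrary nonempty open subset. For a fixed loss coefficient, we prove that the stability constant is at most $C\exp(C\kappa^\gamma)$ at every wavenumber $\kappa\ge1$, where $\gamma<1$ depends only on the number of vertices. No assumption is made on the angles or on the trapped rays. This saves a power of $\kappa$ in the exponent of the classical bound $\exp(C\kappa)$, which is sharp for smooth domains. We obtain the same saving for the mass of eigenfunctions on open sets and for scattering by polygonal obstacles. The proof shows that a wave violating the estimate cannot diffract at any vertex, and then excludes such waves by a correlation inequality for pairs of lines.
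\end{abstract}

\section{Introduction}

Mesh conditions for two-level Helmholtz preconditioners are expressed through the stability constant $C_S$ of the continuous problem. Hannukainen \cite{Ha} derived such conditions in polygonal and polyhedral domains, allowing the loss coefficient $\sigma$ to vanish outside a subdomain $\omega$. He bounded $C_S$ for constant $\sigma$, and left its dependence on the wavenumber $\kappa$ open when lossless areas are present. Recent two-level theories also take the norm of the solution operator as an input \cite{GST}.

Bounding $C_S$ reduces to finding a function $E(\kappa)$ for which
\begin{equation}\label{eq:obs}
\|u\|_{L^2(\Omega)}\le E(\kappa)\left(\|(\Delta+\kappa^2)u\|_{L^2(\Omega)}+\|u\|_{L^2(\omega)}\right)
\end{equation}
for all $u$ vanishing on $\partial\Omega$. Carleman estimates give bounds of the form $e^{C\kappa}$, for this problem and for its exterior analogue \cite{DF,Le,Bu}. The whispering gallery modes of a disc show that nothing better holds in general.

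For polygons, better results are available under additional assumptions. In a rectangle, $E$ is bounded for every $\omega$ \cite{BZ,AM}. If $\omega$ contains a neighborhood of all vertices, eigenfunctions have a uniformly positive mass on $\omega$ \cite{HHM}; see \cite{CGM,QD} for convex polyhedra. In a rational polygon, a density one sequence of eigenfunctions equidistributes \cite{MR}. For exterior problems, polynomial bounds are known for nontrapping polygons \cite{BW}, for a class of obstacles with parallel walls \cite{CSGS}, and for most wavenumbers \cite{LSW}. We know of no published bound better than exponential that covers every polygon, every $\omega$ and every $\kappa$.

In this paper, we prove that (\ref{eq:obs}) holds for every plane polygon with $m$ vertices and every nonempty open $\omega$, with
\[
E(\kappa)=C\exp(\kappa^\gamma),\qquad \gamma=1-A^{-m},\qquad\kappa\ge1 .
\]
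Here $A$ is an absolute constant and $C$ depends on $\Omega$ and $\omega$. The angles may be rational, Diophantine, Liouville or any mixture of these, and nothing about the ergodicity of the billiard is used. The exponent is close to one and we do not claim that it is sharp. Polynomial bounds and three dimensional domains are not obtained here.

The proof considers a wave for which the right hand side of (\ref{eq:obs}) is too small. If both halves of a line through a vertex lead to $\omega$, the wave cannot diffract at that vertex. A recurrence argument finds such a line for one new vertex at a time. Once there is no diffraction, a small power of the amplitude is almost constant along lines, even along lines that are continued on the wrong side of a vertex. Since two nonparallel lines always meet, its average over directions is then almost constant in space, up to a contribution from periodic rays. We show that this contribution has a favorable sign. Every length in the argument is a fixed power of $\kappa$, which gives the power saving.

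Several ingredients are classical. We use the complex source beams of Deschamps \cite{De} and separation of variables on a cone as in \cite{CT}. Sliding a recurrent ray until it meets a vertex is a standard device for polygonal billiards \cite{GKT}. Our correlation inequality is a finite range version of the energy identity of Guillemin and Kazhdan \cite{GK}, and resembles interaction Morawetz estimates \cite{CKSTT}. Periodic rays are treated by a transversal differential equation, as in \cite{HHM}.

The paper is organized as follows. Section 2 fixes the notation. Sections 3 and 4 study beams and vertices, and Section 5 proves the correlation inequality. In Section 6 we remove the diffraction, and in Section 7 we prove (\ref{eq:obs}). The last section gives the stability estimates.

\section{Preliminaries}

A polygon is a bounded connected Lipschitz open set $\Omega\subset\mathbb R^2$ whose boundary consists of $m<\infty$ segments. It may have holes. We consider the problem
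\begin{equation}\label{eq:model}
-\Delta u-(\kappa^2-\ii\sigma)u=f\ \text{ in }\Omega,\qquad u\in H^1_0(\Omega),
\end{equation}
where $\sigma\in L^\infty(\Omega)$, $\sigma\ge0$, and $\sigma\ge\sigma_0>0$ on a nonempty open set $\omega$. We may assume that $\omega$ is a disc with closure in $\Omega$. Let $\omega'$ be the concentric disc of half the radius, and write $L=\Delta+\kappa^2$.

Gluing two copies of $\overline\Omega$ along the boundary gives a closed oriented flat surface $S$. The set $\Sigma$ of vertices consists of cone points. We fix $r_1>0$ such that the balls $B(v,4r_1)$, $v\in\Sigma$, are disjoint cones that do not meet $\omega$. If $u\in H_0^1(\Omega)$ and $Lu\in L^2(\Omega)$, the odd extension of $u$ lies in $H^1(S)$, and $L$ applied to it is the odd extension of $Lu$. Until the end of Section 7 we work on $S$, with $\|\cdot\|$ denoting $L^2$-norms and
\[
\|u\|=1,\qquad \varepsilon:=\|Lu\|+\|u\|_{L^2(\omega)}\le1 .
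\]

A \emph{frame} is a unit tangent vector to $S\setminus\Sigma$. The set $M$ of frames carries the product of area and angle measure. A frame $p$ defines Euclidean coordinates $x=(y,z)$, with the $z$-axis along $p$. Let $R_\theta p$ be the rotation of $p$ by $\theta$. Let $T_xp$ be its parallel transport along the straight segment with vector $x$, which is defined unless the segment meets $\Sigma$. These maps preserve the measure, and $X_t=T_{(0,t)}$ is the ray flow. We write $u_p(x)$ for the value of $u$ at the base point of $T_xp$.

A polygonal path in $S\setminus\Sigma$ can be developed into the plane. While the path stays in a ball $B(v,r_1)$, the vertex $v$ has a fixed developed position.

The constants $c,C>0$ depend only on $\Omega$ and $\omega$, and so do the thresholds implied by ``small'' and ``large''. We take $\kappa$ large and use two small scales $\rho$ and $w$, always with
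\begin{equation}\label{eq:scales}
\kappa^{-1/10}\le w\le\rho^2,\qquad \varepsilon\le e^{-\kappa\rho}.
\end{equation}
A quantity is \emph{negligible} if it is $O(e^{-c\kappa w^3})$. It remains negligible after multiplication by $\kappa^C$.

On a cone of angle $\Theta$, an $H^1$-solution of $LU=0$ has the expansion
\begin{equation}\label{eq:series}
U=\sum_{\nu\in(2\pi/\Theta)\mathbb Z}a_\nu J_{|\nu|}(\kappa r)e^{\ii\nu\varphi}.
\end{equation}
We let $\varphi$ range over $\mathbb R$. For the classical facts on Bessel functions used below, see \cite{Wa}.

\begin{lemma}\label{le:bessel}
Let $U$ be a solution on the cone $r<R$. Then $|a_\nu|\le C\kappa\|U\|$ for $|\nu|\le\kappa R-1$. If $s\le R/2$, the sum of the terms with $|\nu|>4\kappa s$ has norm at most $e^{-\kappa s}\|U\|$ on $r<s$.
\end{lemma}
\begin{proof}
For $\mu\ge1$ we have $J_\mu(\mu)\ge c\mu^{-1/3}$ and $|J_\mu'|\le1$. Hence $\int_0^{\mu+1}J_\mu(t)^2t\,dt\ge c$, which also holds for $0\le\mu\le1$ by continuity. Orthogonality gives the first claim. For $t\le\mu$ we have $tJ_\mu'(t)\ge\sqrt{\mu^2-t^2}\,J_\mu(t)\ge0$. Thus $J_\mu(\kappa r)\le2^{-\mu/2}J_\mu(2\kappa r)$ if $r\le s$ and $\mu>4\kappa s$, which gives the second claim.
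\end{proof}

The Dirichlet eigenvalues of $B(v,R)$ scale as $R^{-2}$, and only $O(\kappa^2)$ of them lie below $C\kappa^2$. We can therefore choose $R\in[r_1,2r_1]$ so that all of them have distance at least $c$ from $\kappa^2$. Solving a Dirichlet problem with load $Lu$ shows that $u$ differs by $O(\varepsilon)$ in $L^2(B(v,r_1))$ from an exact solution. We fix one such solution for each $v$, and call its coefficients $a_\nu$ the coefficients of $u$ at $v$.

\section{Beams and diffraction at a vertex}

In this section, we express the coefficients at a vertex through fluxes along rays. The test functions are built from the exact solution
\begin{equation}\label{eq:beam}
b(y,z)=\int_{-\pi}^{\pi}e^{\kappa(\cos t-1)/w}e^{\ii\kappa(y\sin t+z\cos t)}\,dt
=2\pi e^{-\kappa/w}J_0\Big(\kappa\sqrt{y^2+(z-\ii/w)^2}\Big).
\end{equation}
A \emph{beam} is the image of $b$ under a Euclidean motion. Its oriented \emph{axis} and its \emph{waist} are the images of the $z$-axis and of the origin. We have $|J_0(\xi)|\le e^{|\Im\xi|}$, and a direct computation gives
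\[
\Big(\Im\sqrt{y^2+(z-\ii/w)^2}\Big)^2\le w^{-2}\Big(1-\frac{y^2}{y^2+z^2+w^{-2}}\Big).
\]
Hence $b$ is negligible for $|z|\le2/w$ and $|y|\ge w/4$. By interior estimates, so are its derivatives of any fixed order for $|z|\le1/w$ and $|y|\ge w/2$.

Let $\beta$ be a beam. Take coordinates along its axis, centered at a point $x_0$ of the axis within $3/(4w)$ of the waist. Let $\chi(y)$ equal one for $|y|\le w/2$ and zero for $|y|\ge w$. Let $\zeta(z)$ equal zero for $z\le-w$ and one for $z\ge w$. All cutoffs are smooth, with derivatives bounded by powers of $\kappa$. The \emph{flux} of $U$ against $\beta$ at $x_0$ is
\begin{equation}\label{eq:flux}
\int U\,\chi\,[\Delta,\zeta]\beta\,dx .
\end{equation}
If a cutoff $\psi$ has compact support in $z$, then $\chi[\Delta,\psi]\beta-L(\chi\psi\beta)$ is negligible. Consequently, if $\|U\|\le\kappa^C$ and $\|LU\|$ is negligible,
\begin{equation}\label{eq:conserve}
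\int U\,\chi\,[\Delta,\psi]\beta\,dx\quad\text{is negligible.}
\end{equation}
For such $U$, moving $x_0$ along the axis inside the domain of $U$ changes the flux by a negligible amount. The same holds if the cutoffs are widened or slightly tilted.

\begin{lemma}\label{le:identity}
Let $U$ be a solution (\ref{eq:series}) on the cone $r<200w$, with $\|U\|\le\kappa^C$. Let $F^\pm(\varphi)$ be its flux at the point $(20w,\varphi)$ against the beam with waist at the apex that runs outwards $(+)$ or inwards $(-)$ along the ray $\varphi$. Up to a negligible error,
\[
F^\pm(\varphi)=2\ii\sum_{|\nu|\le100\kappa w}a_\nu G_\nu\,e^{\pm\ii\pi|\nu|/2}e^{\ii\nu\varphi},
\qquad\text{where}\quad \kappa^{-C}3^{-|\nu|}\le G_\nu\le2\pi .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{le:bessel} with $s=25w$, we may replace $U$ by the sum over $|\nu|\le100\kappa w$, whose coefficients are at most $\kappa^C$. In (\ref{eq:beam}) we may insert an even cutoff that equals one near $t=0$ and is supported in $|t|<1$. Both changes are negligible. By Schl\"afli's formula, the Fourier transform of the resulting density at $\nu$ is
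\[
G_\nu:=2\pi e^{-\kappa/w}I_{|\nu|}(\kappa/w),
\]
up to a negligible error.

Apply Green's formula in the half-plane bisected by the ray $\varphi$. It turns the flux into $\int(U\partial_n\beta-\beta\partial_nU)$ over the two boundary rays $\varphi+\pi/2$ and $\varphi-\pi/2$, where $n$ is the direction of the beam. The apex gives no contribution. We may integrate over the whole rays, because for $r\ge w/2$ the beam and its gradient are both negligible and $O(\kappa^Cr^{-2})$. Now use the Laplace transforms
\[
\int_0^\infty J_\mu(r)e^{\ii r\sin t}\cos t\,dr=e^{\ii\mu t}\quad(\mu\ge0),\qquad
\int_0^\infty \frac{\mu}{r}J_\mu(r)e^{\ii r\sin t}\,dr=e^{\ii\mu t}\quad(\mu>0).
\]
For the mode $\nu$, the two rays contribute
\[
\ii G_\nu(\pm1+\operatorname{sgn}\nu)\,e^{\ii\nu(\varphi+\pi/2)}
\quad\text{and}\quad
\ii G_\nu(\pm1-\operatorname{sgn}\nu)\,e^{\ii\nu(\varphi-\pi/2)},
\]
both multiplied by $\pm1$. Adding them gives the formula. Finally, $I_\mu(x)$ decreases in $\mu$, and $I_k-I_{k+2}=2(k+1)I_{k+1}/x$. So $I_k(x)\le3I_{k+1}(x)$ for $k+1\le x$. Since $I_0(x)\ge cx^{-1/2}e^x$, the bounds for $G_\nu$ follow.
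\end{proof}

We call a vertex \emph{$\rho$-regular} if the coefficients of $u$ there satisfy
\begin{equation}\label{eq:regular}
\sum_{|\nu|\le4\kappa\rho}|a_\nu\sin\pi\nu|\le e^{-\kappa\rho}.
\end{equation}
This property persists when $\rho$ is decreased. It says that $u(r,\varphi+2\pi)$ and $u(r,\varphi)$ almost agree for $r<\rho$, so that the vertex does not diffract.

\begin{lemma}\label{le:criterion}
Suppose that, at the vertex $v$, the four fluxes $F^\pm(\varphi+\pi/2)$ and $F^\pm(\varphi-\pi/2)$ of $u$ are negligible for all $\varphi$ in an interval of length $w$. Then $v$ is $w^5$-regular.
\end{lemma}
\begin{proof}
By Lemma \ref{le:identity}, $F^+(\varphi+\pi/2)-F^-(\varphi-\pi/2)$ differs negligibly from
\[
\Phi(\varphi)=-4\sum_{0<\nu\le100\kappa w}a_\nu G_\nu\sin(\pi\nu)\,e^{\ii\nu\varphi}.
\]
The function $\Phi$ is periodic, holomorphic, and bounded by $\kappa^C$ in the upper half-plane. The periodic translates of the interval have harmonic measure at least $cw$ at every point with $\Im\varphi=1$. By the two constants theorem, $|\Phi|\le\kappa^Ce^{-c\kappa w^4}$ on that line. Taking Fourier coefficients there gives
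\[
|a_\nu\sin\pi\nu|\le\kappa^C(3e)^{|\nu|}e^{-c\kappa w^4}
\]
for $0<\nu\le100\kappa w$. Negative $\nu$ are treated in the same way with $F^+(\varphi-\pi/2)-F^-(\varphi+\pi/2)$. Summing over $|\nu|\le4\kappa w^5$ completes the proof.
\end{proof}

\section{Continuation past regular vertices}

We next show that a beam may pass a regular vertex on either side.

\begin{lemma}\label{le:germ}
Let $p\in M$, and let $Q\subset\{|x|<\rho/5\}$ be a convex open set containing the origin. Assume that any vertex reached from $p$ by a segment with vector in $Q$ is $\rho$-regular. Then $u_p$ differs negligibly in $L^2(Q)$ from a solution of $LU=0$ on $Q$. Moreover, if $x\in Q$ and $p'=T_xp$, then $u_{p'}(\cdot-x)-u_p$ is negligible in $L^2(Q)$.
\end{lemma}
\begin{proof}
If no vertex is reached, $u_p$ is the pullback of $u$ by a local isometry of bounded multiplicity. We subtract the convolution of $1_QLu_p$ with a fundamental solution of $L$. The second claim is trivial in this case.

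Otherwise $u_p$ is the restriction of $u$ to a sector of opening $2\pi$ at a regular vertex, laid out in the plane with a slit. By Lemma \ref{le:bessel}, we may replace $u$ by the sum $u^\flat$ of its terms with $|\nu|\le4\kappa\rho$. Put $j=u^\flat(r,\varphi+2\pi)-u^\flat(r,\varphi)$. Then (\ref{eq:regular}) gives
\[
\sup|j|+\sup_\varphi\int_0^\rho|\partial_\varphi j|\,\frac{dr}r\le\kappa^Ce^{-\kappa\rho}.
\]
In the plane, $Lu^\flat$ consists of a single and a double layer on the slit, with densities $r^{-1}\partial_\varphi j$ and $j$. Their potentials are negligible in $L^2(Q)$, and subtracting them gives $U$. Finally, at almost every point, $u_{p'}(\cdot-x)$ and $u_p$ evaluate $u$ at polar angles differing by $0$ or $\pm2\pi$. The bound for $j$ therefore proves the second claim.
\end{proof}

Let $\Sigma'\subset\Sigma$, let $\Gamma$ be a polygonal path in $S\setminus\Sigma$, and let $\ell$ be a line in the plane of its development. We say that $\Gamma$ has \emph{clearance $\lambda$ from $\Sigma'$ along $\ell$} if two conditions hold. First, the development stays within $\rho/20$ of $\ell$. Second, whenever a point of $\Gamma$ is within $\rho/5$ of some $v\in\Sigma'$, the developed position of $v$ has distance at least $\lambda$ from the perpendicular segment joining that point to $\ell$.

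For a frame $p$ and a beam $\beta$, let $F_p(\beta)$ be the flux of $u_p$ against $\beta$ at the point of the axis nearest to the origin.

\begin{lemma}\label{le:transport}
Let all vertices outside $\Sigma'$ be $\rho$-regular. Let $\Gamma$ have at most $1/w$ segments and length at most $1/w$, and let it transport $p$ to $p'$. Let $\beta$ be a beam in the plane of development, with waist within $1/(2w)$ of every point of $\Gamma$. If $\Gamma$ has clearance $10w$ from $\Sigma'$ along the axis of $\beta$, then $F_p(\beta)-F_{p'}(\beta)$ is negligible. In particular, $F_p(\beta)$ is negligible if $\Gamma$ ends in $\omega'$.
\end{lemma}
\begin{proof}
Divide $\Gamma$ into $O(w^{-2})$ straight steps of length at most $w$. For each step, apply Lemma \ref{le:germ} at its first point, with $Q$ the $5w$-neighborhood of the perpendicular to the axis. This set contains the step and the supports of both flux integrals. By (\ref{eq:conserve}) and the two claims of that lemma, the flux changes negligibly. Over $\omega'$, the flux is at most $\kappa^C\varepsilon$.
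\end{proof}

\section{A correlation inequality for lines}

The result of this section is purely geometric, and we will use it twice. Set
\[
\alpha=\rho/1000,\qquad\eta=\alpha^6,
\]
and let $0<\tau\le\eta$. Two frames $q,q'$ are \emph{linked} if $q'=T_{x_2}T_{x_1}q$, where $|x_1|,|x_2|\le1/\tau$, the point $x_1$ is within $\alpha$ of the $z$-axis, and $x_1+x_2$ lies on this axis. The relation is symmetric. Linked frames lie on one developed line, but the path joining them may pass a vertex on the other side than the line does.

For a function $g$ on $M$, define
\[
\bar g(q)=\int_0^{2\pi}g(R_\theta q)\,d\theta,\qquad
g_\tau(q)=\int_{\operatorname{dist}(\theta,\pi\mathbb Z)<\tau}g(R_\theta q)\,d\theta,\qquad
\mathcal Ag(q)=\frac1{\pi\alpha^2}\int_{|x|<\alpha}g(T_xq)\,dx,
\]
with $\theta$ taken modulo $2\pi$. We regard $\bar g$ as a function on $S$.

\begin{lemma}\label{le:pair}
Let $g\ge0$ be bounded and measurable, with $g(q)\le(1+C\eta)g(q')$ for all linked $q,q'$. Then, for every ball $B\subset S$ of radius $\alpha$,
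\[
\|\bar g\|^2\le2\alpha^{-5}\Big(\int_M(g-\mathcal Ag)\,g_\tau\,dq+\|\bar g\|_{L^2(B)}^2\Big).
\]
\end{lemma}
\begin{proof}
We first note the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|\bar g\|^2\le\alpha^{-5}\big(D+\|\bar g\|^2_{L^2(B)}\big),\qquad D=(\bar g,\bar g-\mathcal A\bar g)_{L^2(S)}.
\end{equation}
Indeed, $D$ is a fixed multiple of the mean of $|\bar g(q)-\bar g(T_xq)|^2$ over $q\in M$ and $|x|<\alpha$. Cover $S$, up to a null set, by $O(\alpha^{-2})$ flat convex sets of diameter less than $\alpha$, using sectors at the vertices. We can arrange that one of them lies in $B$, and that any two are joined by a chain of $O(\alpha^{-1})$ sets with consecutive overlaps of area at least $c\alpha^2$. On each set, the squared $L^2$-distance of $\bar g$ from its mean is at most $CD$. Comparing the means along the chains gives $\|\bar g\|^2\le C\alpha^{-4}D+C\alpha^{-2}\|\bar g\|^2_{L^2(B)}$, and hence (\ref{eq:poincare}).

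Now put
\[
\mathcal C(x,\theta)=\int_Mg(p)\,g(R_\theta T_xp)\,dp .
\]
Then $\|\bar g\|^2=\int\mathcal C(0,\theta)\,d\theta$, and $D$ is the mean over $|x|<\alpha$ of $\int(\mathcal C(0,\theta)-\mathcal C(x,\theta))\,d\theta$. Suppose that $\operatorname{dist}(\theta,\pi\mathbb Z)\ge\tau$. The line through $x$ with direction $\theta$ meets the $z$-axis at a point $(0,t)$ with $|t|\le1/\tau$, and it passes within $\alpha$ of the origin. So the path from $x$ through the origin to $(0,t)$ links $R_\theta T_xp$ to $R_\theta X_tp$. Also, $p$ is linked to $X_tp$. As $X_t$ preserves the measure,
\[
\mathcal C(x,\theta)\ge(1-C\eta)\int_Mg(X_tp)\,g(R_\theta X_tp)\,dp=(1-C\eta)\,\mathcal C(0,\theta).
\]
These angles contribute at most $C\eta\|\bar g\|^2$ to $D$, which is absorbed in (\ref{eq:poincare}). With the substitution $q=R_\theta p$, the remaining angles contribute exactly $\int(g-\mathcal Ag)g_\tau\,dq$.
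\end{proof}

\section{Regularity of all vertices}

We now construct the paths needed for Lemma \ref{le:criterion}. We cannot prescribe the vertex, but we can require it to belong to any given nonempty set. In this section, a positive quantity is called \emph{polynomial} if it lies between $\rho^N$ and $\rho^{-N}$ for an absolute exponent $N$.

\begin{lemma}\label{le:paths}
There is an absolute constant $A_1\ge2$ with the following property. Let $\Sigma'\subset\Sigma$ be nonempty, let $\rho$ be small, and put $w=\rho^{A_1}$. Then there are $v\in\Sigma'$ and an interval of length $w$ such that, for each $\varphi$ in it, both points $(20w,\varphi\pm\pi/2)$ at $v$ are joined to $\omega'$ by a path with clearance $10w$ from $\Sigma'$ along the line of the corresponding ray. The length and the number of segments of these paths are at most $1/(4w)$.
\end{lemma}
\begin{proof}
\emph{Step 1: an almost straight path from $\omega'$ to $\Sigma'$.} Let $k(q)$ be the least number of links joining $q$ to a frame over $\omega'$. Put $g=(1-\eta)^{k}$, with $g=0$ if no such chain exists. The sets $\{k\le j\}$ are open, so $g$ is measurable. Apply Lemma \ref{le:pair} with $\tau=\eta$ and $B$ centered at a point of $\Sigma'$. The integral is $O(\eta)$, while $\|\bar g\|\ge c$. Therefore $\|\bar g\|^2_{L^2(B)}\ge c\alpha^5$, and some frame over $B$ has $k\le C\eta^{-1}\log(1/\alpha)$. We obtain a path from $\omega'$ to $B$ whose development stays within $\alpha$ of a line $\ell_1$. Its length and number of segments are at most $n-2$, for a polynomial $n$.

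\emph{Step 2: a ray into $\Sigma'$.} An \emph{encounter} is a maximal portion of a path within distance $\rho/5$ of $\Sigma'$. Our path has $O(n)$ encounters. Choose a polynomial $\lambda$ whose product with their number is at most $\alpha$. Let $d_i$ be the distance from $\ell_1$ of the developed vertex in the $i$th encounter. The sequence $\min(8\alpha,d_1,\dots,d_i)$ decreases from $8\alpha$ to at most $2\alpha$. Let $i$ be the first index at which it drops by more than $\lambda$. Then
\[
d_i<8\alpha,\qquad d_j\ge\max(7\alpha,\,d_i+\lambda)\quad\text{for all }j<i .
\]
Let $v'$ be the vertex of this encounter, and let $\ell_2$ be the parallel to $\ell_1$ through it. Stop the path where the encounter begins, and append the perpendicular to $\ell_2$. The resulting path $\Gamma$ has clearance $\lambda$ along $\ell_2$. Let $q$ be the frame at its end that points along $\ell_2$ to $v'$. Its distance from $v'$ lies between $\rho/6$ and $\rho/5$. We record that
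\begin{equation}\label{eq:robust}
\begin{gathered}
\text{$\Gamma$ has clearance $\lambda/2$ along every line that passes within $\lambda/4$ of $q$}\\
\text{and makes an angle of at most $\lambda/(8n)$ with $\ell_2$.}
\end{gathered}
\end{equation}

\emph{Step 3: a returning ray.} Consider the set of frames
\[
\mathcal B=\Big\{R_\theta T_{(y,z)}q:\ \frac{\lambda}{100}<y<\frac\lambda{50},\ |z|<\frac\lambda{100},\ |\theta|<\frac\lambda{100n}\Big\}.
\]
It has polynomial measure, and its rays pass $v'$ at a distance less than $\lambda/25$. Consider the frames of $\mathcal B$ that do not return to $\mathcal B$ at any time $1,2,\dots,n_1$. Their images at these times are disjoint, so they have measure at most $C/n_1$. The frames whose rays come within $\lambda_1$ of $\Sigma$ before time $n_1$ have measure at most $C\lambda_1n_1$. Hence, for suitable polynomial $n_1$ and $\lambda_1\le\lambda/200$, there are $p\in\mathcal B$ and $t\in[1,n_1]$ such that $X_tp\in\mathcal B$ and the ray between them stays $\lambda_1$ away from $\Sigma$.

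\emph{Step 4: sliding the ray.} Let $(y_j,z_j)$, $0<z_j<t$, be the developed vertices in the encounters of this ray, in the coordinates of $p$. Choose the sign of $y$ so that $v'$ is first passed with $y_j>0$. We have $|y_j|\ge\lambda_1$, and the $z_j$ are separated by at least $c$. Put $\lambda_2=\lambda_1/(100nn_1^2)$. Among the points with $y_j>0$, let $(y_*,z_*)$ minimize $y_j-\lambda_2z_j^2$, and let $v$ be the corresponding vertex. Define the line
\[
\ell_3:\quad y=y_*+2\lambda_2z_*(z-z_*).
\]
For $0\le z\le t$, it satisfies $\lambda_1/2\le y\le\lambda/20$. Every other point with $y_j>0$ lies beyond $\ell_3$ by at least $\lambda_2(z_j-z_*)^2\ge c\lambda_2$. The points with $y_j<0$ are at least $\lambda_1$ away from the region between the ray and $\ell_3$. At both ends of the ray, $\ell_3$ satisfies the conditions in (\ref{eq:robust}) with room to spare.

The two halves of $\ell_3$ leave $v$ along rays that make the angle $\pi$ on the side of the returning ray. Start at distance $20w$ from $v$ on either of them. Move perpendicularly to the returning ray, follow it away from $v$ to its end, step to $q$, and follow $\Gamma$ backwards to $\omega'$. All lengths and margins above are polynomial. So, if $A_1$ is large enough, this path has the required properties, and it keeps them when $\ell_3$ is rotated about $v$ by an angle of at most $w$.
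\end{proof}

\begin{lemma}\label{le:allregular}
Let $\rho_0$ be small, let $\varepsilon\le e^{-\kappa\rho_0}$, and put $\rho_j=\rho_0^{(5A_1)^j}$. If $\rho_m\ge\kappa^{-1/10}$, then all $m$ vertices are $\rho_m$-regular.
\end{lemma}
\begin{proof}
Let $j<m$ and $\rho=\rho_j$, and let $\Sigma'$ be the set of vertices that are not $\rho$-regular. If $\Sigma'$ is nonempty, take $w$ and $v$ from Lemma \ref{le:paths}. Lemma \ref{le:transport} verifies the hypothesis of Lemma \ref{le:criterion}, so $v$ is $\rho_{j+1}$-regular. Thus each step gains a vertex until none is left.
\end{proof}

\section{The observability estimate}

In this section, we assume that all vertices are $\rho$-regular, where $\rho$ is a fixed negative power of $\kappa$, and derive a contradiction. We apply Lemma \ref{le:pair} to a small power of the flux. The main task is to show that $g-\mathcal Ag$ is almost nonpositive near periodic rays. Put
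\[
\lambda=\eta\alpha^3,\qquad P_0=\lceil\eta^{-1}\lambda^{-2}\rceil .
\]
Parallel transport around a closed path can be a very small nonzero rotation. We first choose $\tau$ so that small rotations are extremely small.

\begin{lemma}\label{le:gap}
Let $\tau_j=P_0^{-(m+10)60^j}$. There is $\tau\in\{\tau_0,\dots,\tau_{m+1}\}$ such that no closed path with three segments and length at most $P_0+1$ has a rotation angle $\theta$ with $\tau^{30}<|\theta|\le2\tau$.
\end{lemma}
\begin{proof}
Such a path crosses the edges of $\Omega$ at most $CP_0$ times. Its rotation angle is an integer combination, with coefficients $O(P_0)$, of $m+1$ fixed numbers: $2\pi$ and the doubled direction angles of the edges. Suppose that each $\tau_j$ fails, with an angle $\theta_j$. By Cramer's rule, these $m+2$ angles satisfy a nontrivial integer relation with coefficients $O(P_0^{m+1})$. This is impossible, since $|\theta_{j+1}/\theta_j|\le2\tau_j^{30}$.
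\end{proof}

Fix this $\tau$, assume that $\tau\ge\kappa^{-1/30}$, and set
\[
w=\tau^3,\qquad s=\frac1{\kappa\tau^{10}} .
\]
In the coordinates of a frame $p$, let the axis of the beam $\beta$ pass through $(y,0)$ at the angle $\theta$ to the $z$-axis. Let the waist be at signed distance $z$ from that point. Define
\begin{gather*}
|\beta|_p=\alpha^{-3}|y|+\tau^{-3}|\theta|+\tau^2|z|,\\
g(p)=\max\Big\{e^{-1/(2\alpha)},\ \max_{|\beta|_p\le1/\alpha}|F_p(\beta)|^s\,e^{-|\beta|_p}\Big\}.
\end{gather*}
The power $s$ turns any factor $\kappa^{\pm C}$ into $1+O(\eta)$. In particular, $g\le2$. If $g(p)$ exceeds the floor $e^{-1/(2\alpha)}$, a maximizing beam satisfies
\begin{equation}\label{eq:maximizer}
|\beta|_p\le\frac1{2\alpha}+1,\qquad \log\frac1{|F_p(\beta)|}\le\frac1{s\alpha}=o(\kappa w^3).
\end{equation}
Negligible errors therefore change its flux by a factor of at most two.

\begin{lemma}\label{le:weight}
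We have $g(q)\le(1+C\eta)g(q')$ if $q,q'$ are linked, and also if $q'=T_xq$ with $|x|\le\lambda$. Moreover, $g=e^{-1/(2\alpha)}$ over $\omega'$, and $\|\bar g\|\ge\kappa^{-C}$.
\end{lemma}
\begin{proof}
We may assume that $g(q)$ exceeds the floor. Let $\beta$ be a maximizer. In both cases $|\beta|_{q'}\le|\beta|_q+C\eta$, and the axis of $\beta$ stays within $2\alpha$ of the connecting path. Lemma \ref{le:transport} with $\Sigma'=\emptyset$ gives the first claim. Over $\omega'$ the fluxes are negligible, so their $s$th powers are $O(e^{-c/\tau})$, which is below the floor.

Since $\|u\|=1$, one of the solutions $U$ from Lemma \ref{le:germ} satisfies $|U(x)|\ge c$ on an open set of points with $|x|<\alpha$. Apply Lemma \ref{le:identity} with $\Theta=2\pi$ and apex at such a point $x$. The mean of $F^+$ over $\varphi$ is $2\ii G_0U(x)$, up to a negligible error. Hence some beam with waist at $x$ has flux at least $\kappa^{-C}$ in modulus, and $g\ge1/2$ at the corresponding frame. Rotating this frame by at most $\tau^3$ and moving it by at most $\lambda$ changes $g$ by a bounded factor. This proves the last claim.
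\end{proof}

Let $\mathcal B_q=\{R_\theta T_xq:|x|<\lambda,\ |\theta|<\tau\}$. We call $q$ \emph{almost periodic} if some frame of $\mathcal B_q$ returns to $\mathcal B_q$ under the ray flow at a time in $[1,P_0]$.

\begin{lemma}\label{le:convex}
If $q$ is almost periodic, then $g(q)\le(1+C\eta)\,\mathcal Ag(q)$.
\end{lemma}
\begin{proof}
We may assume that $g(q)$ exceeds the floor. Let $\beta$ be a maximizer. By the inequality between geometric and arithmetic means, it suffices to prove
\begin{equation}\label{eq:logconvex}
g(q)^2\le(1+C\eta)\,g(T_xq)\,g(T_{-x}q)\qquad\text{for almost all }|x|<\alpha .
\end{equation}

\emph{Step 1: reduction to one mode.} Joining both ends of the returning ray to $q$ gives a closed path with rotation angle less than $2\tau$ in modulus. By Lemma \ref{le:gap}, this angle is at most $\tau^{30}$ in modulus. Turn the coordinates of $q$ by a suitable angle. The Euclidean motion associated with the closed path then becomes $h_P$, where $1/2\le P\le2P_0$ and $h_t$ is the flow of the Killing field
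\[
K=(1+\vartheta y)\,\partial_z-\vartheta z\,\partial_y,\qquad|\vartheta|\le2\tau^{30}.
\]
The angle of this turn is $O(\lambda/P)$, and the developed path stays within $O(\lambda)$ of the orbit of the origin.

The $40\alpha$-neighborhood of this orbit, taken modulo $h_P$, is a flat annulus. Glue the solutions from Lemma \ref{le:germ} along the path by a partition of unity. Their differences on overlaps are negligible, also in $H^1$ by interior estimates. We obtain a function $U$ on the annulus for which $\|LU\|$ is negligible and $U-u_q$ is negligible near the origin. Decompose it into the modes
\[
U_\nu=\frac1P\int_0^Pe^{-\ii\nu t}\,U\circ h_t\,dt,\qquad KU_\nu=\ii\nu U_\nu,\qquad\nu\in\frac{2\pi}P\mathbb Z .
\]
Each $\|LU_\nu\|$ is negligible. For $|\nu|>2\kappa$, the radial equation is coercive with decay rate at least $\kappa$. The exponentially weighted energy estimate shows that the sum of these modes is negligible within $20\alpha$ of the orbit.

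Let $F(U,\cdot)$ be the flux (\ref{eq:flux}) with fixed cutoffs at the origin, where now $\chi=1$ for $|y|\le5\alpha$ and $\chi=0$ for $|y|\ge10\alpha$. Only $O(\kappa P_0)$ modes remain. For one of them, the function
\[
W(x)=F\big(U_\nu,\beta(\cdot-x)\big),\qquad|x|\le2\alpha,
\]
satisfies $|W(0)|\ge\kappa^{-C}|F_q(\beta)|$. By the definition of $U_\nu$ and by (\ref{eq:conserve}), we also have, up to a negligible error,
\begin{equation}\label{eq:modebound}
|W(x)|\le\max_{0\le t\le P}\big|F\big(U,\beta(\cdot-x)\circ h_{-t}\big)\big| .
\end{equation}

\emph{Step 2: an ordinary differential equation.} Clearly $LW=0$. The field $K$ is divergence free and commutes with $\Delta$, so
\[
F(KU_\nu,\beta)=-F(U_\nu,K\beta)-\int U_\nu\,\chi[\Delta,K\zeta]\beta-\int U_\nu\,(K\chi)[\Delta,\zeta]\beta .
\]
The last two terms are negligible, the first of them by (\ref{eq:conserve}). This remains true for the translates of $\beta$ and for their derivatives. By (\ref{eq:beam}), $\beta(\cdot-x)$ is radial about a complex point $(Y,Z)$ of size $O(1/w)$, which differs from $x=(y,z)$ by a constant. Applying $K$ to it is therefore the same as differentiating in $x$ along minus the value of $K$ at $(Y,Z)$. Thus
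\[
(1+\vartheta Y)\,\partial_zW-\vartheta Z\,\partial_yW=\ii\nu W,
\]
up to an error that is negligible together with its first derivatives.

We use this relation twice to eliminate $\partial_z^2W$ from $LW=0$. Note that $|\vartheta|/w\le2\tau^{27}$. With $k=\kappa\tau^{11}$, the restriction of $W$ to $z=0$ then satisfies
\begin{equation}\label{eq:ode}
|W''-\mu^2W|\le k|W'|+3k^2|W|+\text{negligible}.
\end{equation}
Here $\mu^2=\nu^2-\kappa^2$ with $\Re\mu\ge0$, except that we take $\mu=k$ if $|\nu^2-\kappa^2|<k^2$. In either case $|\mu|\ge k$.

\emph{Step 3: convexity.} Put $V_\pm=W'\pm\mu W$ and $N=(|V_+|^2+|V_-|^2)^{1/2}$. As long as $N$ exceeds the error term in (\ref{eq:ode}),
\[
V_\pm'=\pm\mu V_\pm+O(kN).
\]
Reflecting $y$ if necessary, assume that $|V_+(0)|\ge|V_-(0)|$. We claim that, for $0\le y\le\alpha$,
\begin{equation}\label{eq:growth}
N(y)\ge c\,e^{(\Re\mu-Ck)y}N(0),\qquad N(-y)\ge e^{-(\Re\mu+Ck)y}N(0).
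\end{equation}
Gronwall's inequality gives the second bound, and also the first when $\Re\mu=O(k)$. For larger $\Re\mu$, the difference $|V_+|^2-|V_-|^2$ increases. It thus stays nonnegative, so $|V_+|'\ge(\Re\mu-Ck)|V_+|$, and the first bound follows.

It remains to justify omitting the error term. Both $k\alpha$ and, by (\ref{eq:maximizer}), $|\log N(0)|$ are $o(\kappa w^3)$. So $N$ stays above the error on $[0,\alpha]$, by the first bound and continuity. Since $N(\alpha)\le\kappa^C$, that bound also gives $\alpha\Re\mu=o(\kappa w^3)$. Hence $N$ stays above the error on $[-\alpha,0]$ as well, and (\ref{eq:growth}) is proved.

By (\ref{eq:ode}) and interpolation, $N(y)\le\kappa^C\max_{|y'-y|\le\lambda}|W(y')|$ for $|y|\le\alpha$. Let $x=(y,z)$ with $|x|<\alpha$. Multiplying the two bounds in (\ref{eq:growth}), we find points $y_\pm$ within $\lambda$ of $\pm y$ such that
\[
|W(y_+)|\,|W(y_-)|\ge\kappa^{-C}e^{-Ck\alpha}|F_q(\beta)|^2 .
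\]
Neither factor on the left is negligible. By (\ref{eq:modebound}) and Lemma \ref{le:germ}, there are beams $\beta_\pm$ with $|F_{T_{\pm x}q}(\beta_\pm)|\ge|W(y_\pm)|/2$. Compare the position of $\beta_\pm$ relative to $T_{\pm x}q$ with that of $\beta$ relative to $q$. The offsets differ by $O(\lambda)$, the angles by $O(\tau^{30})$, and the waist coordinates by $O(P_0)$. Hence $|\beta_\pm|_{T_{\pm x}q}\le|\beta|_q+C\eta$. Since $sk\alpha\le\eta$, raising the last display to the power $s$ gives (\ref{eq:logconvex}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $A>1$ with the following property. Let $\Omega$ be a plane polygon with $m$ vertices, let $\omega\subset\Omega$ be nonempty and open, and put $\gamma=1-A^{-m}$. Then there is $C=C(\Omega,\omega)$ such that
\[
\|u\|_{L^2(\Omega)}\le Ce^{\kappa^\gamma}\big(\|(\Delta+\kappa^2)u\|_{L^2(\Omega)}+\|u\|_{L^2(\omega)}\big)
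\]
for all $\kappa\ge1$ and all $u\in H^1_0(\Omega)$ with $\Delta u\in L^2(\Omega)$.
\end{theorem}
\begin{proof}
For bounded $\kappa$, the estimate follows from compactness and unique continuation. Let $\kappa$ be large, and suppose that $\|u\|=1$ and $\varepsilon\le e^{-\kappa^\gamma}$. Put $\rho_0=\kappa^{\gamma-1}$ and $\rho=\rho_m$. Then $P_0\le\rho^{-49}$. So, for a sufficiently large absolute $A$, the number $\tau$ from Lemma \ref{le:gap} is at least $\kappa^{-1/30}$. In particular, (\ref{eq:scales}) holds at every stage. By Lemma \ref{le:allregular}, all vertices are $\rho$-regular, and the results of this section apply.

If $q$ is almost periodic, Lemma \ref{le:convex} gives $(g-\mathcal Ag)g_\tau\le C\eta\,g\,\bar g$ at $q$.

If $q$ is not almost periodic, the sets $X_j\mathcal B_q$, $0\le j\le P_0$, are disjoint up to null sets. By Lemma \ref{le:weight}, the integrals of $g$ over them are comparable. Hence $\int_{\mathcal B_q}g\le C\|g\|_{L^1(M)}/P_0$. The same holds for the reversed frame $R_\pi q$. Since $g$ changes by a bounded factor under translations of length at most $\lambda$,
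\[
g_\tau(q)\le C\lambda^{-2}P_0^{-1}\|g\|_{L^1(M)}\le C\eta\|g\|_{L^1(M)} .
\]

As $\|g\|_{L^1(M)}\le C\|\bar g\|$, the two cases together give
\[
\int_M(g-\mathcal Ag)\,g_\tau\,dq\le C\eta\|\bar g\|^2 .
\]
Apply Lemma \ref{le:pair} with $B\subset\omega'$. The integral is absorbed, because $\eta\alpha^{-5}=\alpha$. We obtain $\|\bar g\|^2\le C\alpha^{-5}e^{-1/\alpha}$. But $1/\alpha$ grows as a positive power of $\kappa$, so this contradicts the bound $\|\bar g\|\ge\kappa^{-C}$ from Lemma \ref{le:weight}.
\end{proof}

In particular, every normalized Dirichlet eigenfunction of a polygon, with eigenvalue $\kappa^2\ge1$, satisfies $\|u\|_{L^2(\omega)}\ge ce^{-\kappa^\gamma}$.

\section{Stability for a general $\sigma$}

We return to problem (\ref{eq:model}). Let $\delta\in(0,1/2]$ be such that the Poisson problem in $\Omega$ has $H^{3/2+\delta}$-regularity \cite{Gr}. As in \cite{Ha}, $C_S$ is the best constant in $\|u\|_{H^{3/2+\delta}(\Omega)}\le C_S\|f\|$. The exponent $\gamma$ is that of Theorem \ref{th:main}.

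\begin{theorem}\label{th:stability}
Let $\Omega$ be a plane polygon, and let $\sigma\in L^\infty(\Omega)$ satisfy $\sigma\ge0$ in $\Omega$ and $\sigma\ge\sigma_0>0$ on a nonempty open set $\omega$. There is $C=C(\Omega,\omega,\delta)$ such that
\[
C_S\le C\big(1+\|\sigma\|_\infty+\sigma_0^{-1}\big)^2\kappa^2e^{2\kappa^\gamma}\qquad\text{for all }\kappa\ge1 .
\]
\end{theorem}
\begin{proof}
Put $\Lambda=1+\|\sigma\|_\infty+\sigma_0^{-1}$. Testing (\ref{eq:model}) with $u$ and taking imaginary parts gives $\int\sigma|u|^2\le\|f\|\|u\|$. Hence
\[
\|Lu\|+\|u\|_{L^2(\omega)}\le\|f\|+2(\Lambda\|f\|\|u\|)^{1/2}.
\]
Theorem \ref{th:main} and Young's inequality yield $\|u\|\le C\Lambda e^{2\kappa^\gamma}\|f\|$. Since $\|\Delta u\|\le\|f\|+(\kappa^2+\Lambda)\|u\|$, the regularity of the Poisson problem completes the proof.
\end{proof}

The two-level analysis in \cite[Section 6]{Ha} assumes that the coarse mesh size $H$ makes $\kappa^2C_S^2H^{1+2\delta}$ and $\kappa^2C_SH^{3/2+\delta}$ small. If $\Lambda$ grows at most polynomially in $\kappa$, both conditions hold for large $\kappa$ once $H\le e^{-5\kappa^\gamma}$. This is a worst case guarantee, and is far too strict to guide the choice of a mesh.

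Radiation to infinity can take the place of the losses.

\begin{theorem}\label{th:scattering}
Let $\mathcal O\subset\{|x|<R\}\subset\mathbb R^2$ be a finite union of disjoint closed polygons, with $m$ vertices in total and connected complement. Put $\gamma=1-A^{-m-4}$. Let $f\in L^2$ be supported in $\{|x|\le R\}$, and let $u$ be the outgoing solution of $Lu=f$ outside $\mathcal O$ with $u=0$ on $\partial\mathcal O$. There is $C=C(\mathcal O,R)$ such that
\[
\|u\|_{L^2(\{|x|<R\}\setminus\mathcal O)}\le C\kappa^2e^{2\kappa^\gamma}\|f\|\qquad\text{for all }\kappa\ge1 .
\]
\end{theorem}
\begin{proof}
The solution operator is bounded on compact sets of wavenumbers, so let $\kappa$ be large. Let the cutoff $\psi$ equal one for $r\le12R$ and zero for $r\ge13R$. For $r>R$, write $u=\sum c_jH^{(1)}_j(\kappa r)e^{\ii j\varphi}$. Green's formula gives $\sum|c_j|^2\le C\|f\|\|\psi u\|$.

If $|j|\le5\kappa R$ and $r\ge10R$, then $|H_j^{(1)}(\kappa r)|\le C$ \cite[\S13.74]{Wa}. For the other indices, $Q(t)=|H_j^{(1)}(e^t)|$ is decreasing and satisfies $Q''\ge(j^2-e^{2t})Q$. It therefore decreases by a factor of at least $ce^{c\kappa}$ between $e^t=2\kappa R$ and $e^t=3\kappa R$. Consequently,
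\[
\|u\|_{L^2(10R<r<14R)}\le C(\|f\|\|\psi u\|)^{1/2}+Ce^{-c\kappa}\|\psi u\| .
\]
By an interior estimate, $\|L(\psi u)\|$ is at most $\|f\|$ plus $C\kappa$ times the left hand side. Apply Theorem \ref{th:main} to $\psi u$ in the polygon $(-20R,20R)^2\setminus\mathcal O$, with $\omega=\{10R<r<11R\}$. Since $\gamma<1$, the term containing $e^{-c\kappa}$ is absorbed, and Young's inequality completes the proof.
\end{proof}

\end{document}
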